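# A central limit theorem for cone programs, and the need for semidefinite regularization in multivariate regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasso is a quadratic program, the multivariate group Lasso is a second-order cone program (SOCP), and nuclear norm regularization is a semidefinite program. We ask whether the most expensive of these classes is needed for statistical efficiency. The answer rests on a new central limit theorem. Let $Z$ be a normalized sum of $r$ independent, isotropic, sub-exponential vectors. Once $r\gg\log^3M$, no convex function expressible by an SOCP of size $M$, auxiliary variables included, can distinguish $Z$ from a Gaussian vector beyond a dilation by $1+o(1)$. We apply this theorem to multivariate regression with a random coefficient matrix of rank $r$. The smallest prediction risk of any such penalty, even one tailored to the design and the support, is asymptotically equal to the risk of separate ridge regressions on the true support. Low rank is therefore of no use to these programs, not even in the leading constant. For row-wise consistent support union recovery with $p$ covariates and $K\asymp p$ responses, the rescaled sample size must be of larger order than $K$ for every SOCP of polynomial size, whereas a polylogarithmic value suffices for the nuclear norm. In noiseless recovery from Gaussian measurements, every such SOCP needs $(1-o(1))pK$ measurements.

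## 1. Introduction

Most estimators for high-dimensional regression are computed by convex optimization. In multivariate regression one observes

$$Y=XB^*+W,\tag{1}$$

where $X\in\mathbb R^{n\times p}$ is a design matrix, $B^*\in\mathbb R^{p\times K}$ is a matrix of coefficients, and $W$ has independent $N(0,\sigma^2)$ entries. The coefficients are estimated by

$$\widehat B\in\arg\min_{B\in\mathbb R^{p\times K}}\Big\{\tfrac12\|Y-XB\|^2+\Omega(B)\Big\}\tag{2}$$

for a convex penalty $\Omega$. The entrywise $\ell_1$ norm makes (2) a quadratic program. The block $\ell_1/\ell_2$ norm makes it a second-order cone program (SOCP), and the nuclear norm makes it a semidefinite program (SDP). Obozinski, Wainwright and Jordan (2011) determined the sample size at which the $\ell_1/\ell_2$ penalty recovers the nonzero rows of $B^*$. They presented their comparison with the Lasso as one case of a general question: does a more expensive class of convex programs buy statistical efficiency?

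A comparison of two penalties cannot settle this question, because the cheaper class may contain a better penalty than the one that was tried. For the step from quadratic programs to SOCPs, it does. Ben-Tal and Nemirovski (2001) approximate the Euclidean norm on $\mathbb R^K$ to relative accuracy $\delta$ with $O(K\log(1/\delta))$ linear inequalities and auxiliary variables. Up to a negligible change in the penalty, the group Lasso is thus a quadratic program.

This paper treats the next step, and compares semidefinite regularization with *all* SOCPs of moderate size at once. That class contains overlapping and latent group norms, sorted $\ell_1$ norms and total variation. It also contains their sums and infimal convolutions, in any redundant dictionary of polynomial size. We show that no member of the class benefits from the fact that $B^*$ has polylogarithmic rank. The reason is probabilistic. A random matrix of rank $r$ is a sum of $r$ independent terms, and to a small cone program such a sum already looks Gaussian.

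### 1.1. Gaussian approximation and extended formulations

Berry–Esseen bounds over all convex sets require the number of summands to exceed a power of the dimension [Bentkus (2003)]. For polytopes with $M$ facets, a power of $\log M$ suffices [Harsha, Klivans and Meka (2012); Chernozhukov, Chetverikov and Kato (2013, 2017)]. These results smooth a maximum over the facets, and they do not cover sets described with auxiliary variables. A projection of a polytope with $M$ facets can have exponentially many facets, as the $\ell_1$ ball shows. Auxiliary variables are, however, the source of the expressive power of cone programs.

That power is the subject of the theory of extended formulations, begun by Yannakakis (1991). The work closest to ours is by Fawzi (2021). He considers polytopes that contain the unit-trace positive semidefinite matrices of order $p$ and have at most twice their Gaussian width, and shows that any description of such a polytope needs $\exp(cp^{1/3})$ inequalities. Song and Parrilo (2021) extend this result to small semidefinite blocks. Both papers follow Klartag and Regev (2011) in applying hypercontractivity to slack variables, an idea that we also use. Their estimates lose powers of $\log M$ in the width. They therefore point to a statistical separation up to logarithmic factors, but give neither a limit theorem nor a sharp constant.

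Size lower bounds for combinatorial problems are often proved with signed functionals that are nearly positive; see Lee, Raghavendra and Steurer (2015), and the recent exponential bounds of Kothari and Lin (2026) and of the preprint arXiv:2612.35578. Our argument follows this general scheme, using a different functional and a different proof of its near positivity.

In statistics, Chandrasekaran and Jordan (2013) compute trade-offs between time and sample size for particular hierarchies of relaxations. Celentano and Montanari (2022) give lower bounds for all permutation-invariant convex penalties, whatever the cost of representing them.

### 1.2. Our results

The results are governed by the parameter

$$\varepsilon_0:=\frac{d\,\log M}{r^{1/3}}.\tag{3}$$

Here the program has $M$ semidefinite constraints of order $d$, so that $d=1$ for linear programs and $d=2$ for SOCPs, and $r$ is the number of summands, or the rank.

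Theorem 1 compares a normalized sum with a Gaussian vector on every Lipschitz convex function that such a program can express. The comparison holds in both directions, up to a dilation by $1-O(\varepsilon_0)$. Theorem 2 uses it to find the optimal prediction risk over all such penalties, including the constant, when $B^*$ is a random matrix of rank $r$. Corollaries 2 and 3 give the resulting separations from the nuclear norm, for support union recovery and for noiseless recovery. None of these statements uses a complexity-theoretic hypothesis or any symmetry of the penalty.

Section 2 states the results and gives examples. Sections 3 and 4 prove Theorems 1 and 2, and Section 5 discusses what remains open. Two lemmas and two corollaries are proved in the appendices.

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|B\|_{\ell_\infty/\ell_2}$ for the largest Euclidean norm of a row. For a random element $\xi$, we put $\|\xi\|_{L^q}=(\mathbb E\|\xi\|^q)^{1/q}$. The cone of positive semidefinite matrices of order $d$ is $\mathbb S^d_+$, and $x_\pm=\max(\pm x,0)$. The letter $G$ denotes a standard Gaussian vector or matrix. The constants $c,C$ may change from line to line, and are universal except in Corollary 2 and its proof.

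## 2. Main results and some consequences

### 2.1. Notation and assumptions

A set $P\subseteq\mathbb R^N$ is *$(M,d)$-representable* if

$$P=\pi\big(\mathcal L\cap(\mathbb S^d_+)^M\big)$$

for an affine subspace $\mathcal L$ and an affine map $\pi$. A function is $(M,d)$-representable if its epigraph is; it is then convex. Nothing is assumed about the magnitude or the conditioning of the coefficients.

A representation can be padded, so $M$ and $d$ may always be increased. We assume throughout that $M\ge\max(N,d,2)$. A free scalar variable costs two blocks. A Euclidean norm or convex quadratic constraint in $m$ variables costs $O(m)$ blocks of order two.

We consider $Z=r^{-1/2}\sum_{a=1}^rz_a$, where the $z_a\in\mathbb R^N$ are independent and satisfy the following conditions.

**(A1)** *Isotropy*: $\mathbb Ez_a=0$ and $\mathbb Ez_az_a^T=I_N$.

**(A2)** *Sub-exponential marginals*: for some $\kappa\ge1$, we have $\|\langle v,z_a\rangle\|_{L^q}\le\kappa q\|v\|$ for all $v\in\mathbb R^N$ and $q\ge2$.

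A common covariance other than the identity can be absorbed into the test function. The coordinates of $z_a$ may be dependent, and $N$ may be far larger than $r$.

**Theorem 1.** *There is a universal constant $C_0\ge1$ with the following property. Assume (A1)–(A2), and let $\phi:\mathbb R^N\to\mathbb R$ be $\Lambda$-Lipschitz and $(M,d)$-representable. If $C_0\kappa^2\varepsilon_0\le\varepsilon\le1/2$, then*

$$\mathbb E\phi\big((1-\varepsilon)Z\big)\le\mathbb E\phi(G)+\frac{\Lambda}{M},\qquad \mathbb E\phi\big((1-\varepsilon)G\big)\le\mathbb E\phi(Z)+\frac{\Lambda}{M}.\tag{4}$$

By padding, the additive term can be made smaller than any fixed power of $1/M$, at the cost of a constant factor in $\varepsilon$. For norms, the theorem gives a statement about distributions.

**Corollary 1.** *Assume (A1)–(A2), and let $\phi$ be an $(M,d)$-representable norm. Put $w=\mathbb E\phi(G)$ and $\delta=C(\kappa^2\varepsilon_0+1/M)^{1/2}$. Then for all $t$,*

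$$\mathbb P[\phi(G)\le t-\delta w]-\delta\le\mathbb P[\phi(Z)\le t]\le\mathbb P[\phi(G)\le t+\delta w]+\delta .$$

*Proof.* We may assume that $\varepsilon=2C_0\kappa^2\varepsilon_0\le1/2$. Every $v$ in the dual unit ball satisfies $w\ge\mathbb E|\langle v,G\rangle|$, so $\Lambda\le2w$. Hence $\mathbb E\phi(Z)\le4w$ by (4). The function $(\phi-t)_+$ needs one additional block. Applying (4) to it gives

$$\sup_t\big|\mathbb E(\phi(Z)-t)_+-\mathbb E(\phi(G)-t)_+\big|\le C(\varepsilon+1/M)\,w .$$

To conclude, note that $[(x-t)_+-(x-t-\delta w)_+]/(\delta w)$ lies between $\mathbf 1\{x>t+\delta w\}$ and $\mathbf 1\{x>t\}$. ∎

We now return to the model (1). Fix a design $X$ and a set $S$ of $s$ linearly independent columns. Let the rows of $B^*$ outside $S$ vanish, and let

$$B^*_S=\tau\,\frac{UV^T}{\sqrt r},\qquad U\in\mathbb R^{s\times r},\quad V\in\mathbb R^{K\times r},\quad r\le\min(s,K),\tag{5}$$

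where $U,V$ are standard Gaussian matrices, independent of each other and of $W$. The rank-one summands $u_av_a^T$ satisfy (A1). They satisfy (A2) with $\kappa=1$, by hypercontractivity for Gaussian polynomials of degree two.

Let $\tau_1\ge\dots\ge\tau_s>0$ be the singular values of $\tau X_S$, and let $\chi=\tau_1^2/\tau_s^2$. Optimally tuned ridge regression on the true support, applied to each response separately, has prediction risk

$$\mathcal R_0:=K\sum_{j=1}^s\frac{\sigma^2\tau_j^2}{\sigma^2+\tau_j^2}.$$

This quantity does not depend on $r$.

**Theorem 2.** *Let $B^*$ follow (5). Let $\Omega$ be $(M,d)$-representable, with $d\ge2$ and $M\ge\max\{(n+p)K,\ \sigma/\tau_1\}$, and suppose that the minimum in (2) is finite and attained for every $Y$. The penalty may depend on $X,S,\tau,\sigma$ and $r$. Then*

$$\mathbb E\|X(\widehat B-B^*)\|^2\ \ge\ \big(1-C\sqrt{\chi\,\varepsilon_0}\big)\,\mathcal R_0 .\tag{6}$$

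Ridge regression on $S$ is a quadratic program, so (6) is asymptotically attained whenever $\chi\varepsilon_0\to0$. The bound covers weak and strong signals alike. For strong signals $\mathcal R_0\sim\sigma^2sK$, although (5) has only $r(s+K)$ parameters.

### 2.2. Support union recovery

The necessary condition of Obozinski, Wainwright and Jordan (2011) concerns solutions that have the correct support and satisfy

$$\|\widehat B-B^*\|_{\ell_\infty/\ell_2}=o_P(b^*_{\min}),\tag{7}$$

where $b^*_{\min}$ is the smallest norm of a nonzero row. We call an estimator *row-consistent* if it satisfies (7). Thresholding the rows of such an estimator at $b^*_{\min}/2$ recovers $S$.

Consider their standard Gaussian ensemble, $X_{ij}\sim N(0,1)$, with linear sparsity. Let $p\to\infty$ with $s/p$ bounded away from zero, $n\ge2p$, and $n,K$ at most polynomial in $p$. In (5), take $\tau=\beta/\sqrt K$ and $\log^3p\ll r\le\min(s,K)/2$. By $\chi^2$ tail bounds, all nonzero rows then have norm $(1+o_P(1))\beta$. Define the *rescaled sample size* $\nu=n\beta^2/\sigma^2$, and assume that $\nu\ge1$.

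**Corollary 2.** *In this setting the following statements hold.*

*(a) If $\nu=O(K)$, then no SOCP penalty of size polynomial in $p$ is row-consistent, even if it depends on $X$ and $S$. More precisely, $\|\widehat B-B^*\|_{\ell_\infty/\ell_2}\ge c\beta$ with probability tending to one, for some $c>0$. If $\nu/K\to\infty$, then unpenalized least squares is row-consistent.*

*(b) If $\nu/[r(1+K/p)]\to\infty$, then the nuclear norm penalty with weight $C\sigma\sqrt{n(p+K)}$ is row-consistent.*

The proof is in Appendix A. For $K\asymp p$ and $r\asymp\log^4p$, the two requirements are $\nu\gg K$ and $\nu\gg\log^4p$.

### 2.3. Some further consequences of Theorem 1

The same phenomenon occurs without noise. Let $Z=UV^T/\sqrt r\in\mathbb R^{p\times K}$ be as in (5), with $s=p$. Let $\mathcal A:\mathbb R^{p\times K}\to\mathbb R^m$ be a standard Gaussian linear map independent of $Z$. Nuclear norm minimization recovers $Z$ from about $3r(p+K)$ such measurements [Chandrasekaran et al. (2012)].

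**Corollary 3.** *Let $\Omega$ be a proper, lower semicontinuous, $(M,d)$-representable function, with $d\ge2$, that does not depend on $\mathcal A$. If*

$$m\le(1-C\varepsilon_0)\,pK,$$

*then $Z$ is the unique minimizer of $\Omega$ over $\{B:\mathcal AB=\mathcal AZ,\ \Omega(B)<\infty\}$ with probability at most $3/r$.*

The proof is in Appendix B. Thus, at rank $\log^4(pK)$, an SOCP of polynomial size cannot save even one percent of the measurements needed to solve the linear system outright.

Three examples show that the main features of Theorem 1 are necessary.

**Example 1 (Number of constraints).** Let the $z_a$ have independent $\pm1$ coordinates, and let $\phi$ be the $\ell_\infty$ norm. Then $\phi(Z)\le\sqrt r$, whereas $\mathbb E\phi(G)\sim\sqrt{2\log N}$. So $r$ must grow at least like $\log M$.

**Example 2 (Order of the blocks).** The spectral norm on $\mathbb R^{p\times p}$ is represented by a single block of order $2p$. For $Z=UV^T/\sqrt r$, we have $\|Z\|_{\rm op}\ge\|Z\|/\sqrt r\approx p/\sqrt r$, whereas $\|G\|_{\rm op}\approx2\sqrt p$. So $r$ must grow at least like $d$.

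**Example 3 (Dilation).** Let $z_a=\xi_aG_a$, with independent standard Gaussian scalars $\xi_a$ and vectors $G_a$. Then $\|Z\|$ has relative fluctuations of order $r^{-1/2}$, and $\|G\|$ has relative fluctuations of order $N^{-1/2}$. For $N\gg r$ the Kolmogorov distance between them does not tend to zero. In contrast with polytopes that have few facets, some dilation is therefore unavoidable.

## 3. Proof of Theorem 1

Let $H_j$ be the $j$th Hermite tensor, defined by $e^{\langle v,x\rangle-\|v\|^2/2}=\sum_j\langle H_j(x),v^{\otimes j}\rangle/j!$. For a square-integrable function $g$ of $G$, put $\hat g_j=\mathbb E[g(G)H_j(G)]$. Then $\mathbb Eg^2=\sum_j\|\hat g_j\|^2/j!$, and $\hat g_j=\mathbb E\nabla^jg(G)$ for polynomials. Throughout, $\rho=1-\varepsilon$.

### 3.1. High-level proof outline

Each realization of $G$ comes with auxiliary variables that certify the value $\phi(G)$. We convert these certificates into certificates for $\rho Z$ by a linear operator. Linearity preserves the equality constraints, and the difficulty is to preserve the inequalities.

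The operator is

$$T_\rho g(z_1,\dots,z_r):=\sum_{j=0}^r\Big(\frac{\rho}{\sqrt r}\Big)^j\sum_{a_1<\dots<a_j}\langle\hat g_j,\ z_{a_1}\otimes\dots\otimes z_{a_j}\rangle .$$

By (A1) the terms are orthogonal, so

$$\mathbb E(T_\rho g)^2=\sum_j\rho^{2j}\binom rjr^{-j}\|\hat g_j\|^2\le\mathbb Eg^2 .$$

We also have $T_\rho1=1$ and $T_\rho\langle v,G\rangle=\rho\langle v,Z\rangle$, as well as $\mathbb ET_\rho g=\mathbb Eg$ and $\mathbb E[\langle v,Z\rangle T_\rho g]=\rho\,\mathbb E[\langle v,G\rangle g]$.

Let $T_\rho^*$ be the adjoint, and let $(T,\xi,\xi')$ stand for either $(T_\rho,G,Z)$ or $(T_\rho^*,Z,G)$. We apply $T$ entrywise to vectors and matrices. In both cases $T$ is an $L^2$ contraction with

$$T1=1,\qquad\mathbb ETg=\mathbb Eg,\qquad T\xi=\rho\,\xi' .\tag{8}$$

If $T$ preserved positivity, Jensen's inequality would give (4) for every convex function, contradicting Example 2. The core of the proof is that $T$ preserves the positivity of any *given* function with overwhelming probability.

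**Lemma 1.** *There is a universal constant $C_1$ such that the following holds. Let $k\ge1$ be an integer, let $0<\varepsilon\le1/2$, and suppose that $r\ge C_1\kappa^6k^3/\varepsilon^3$. Then for $T\in\{T_\rho,T_\rho^*\}$ and every measurable $g$ with values in $[0,1]$,*

$$\mathbb E(Tg)_-\le13e^{-k}.$$

The operator $T_\rho$ substitutes one ensemble for another in a multilinear polynomial, as in the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010). Bounds of their type control the negative part by a power of the influence $1/r$. That is too large for a union bound over $M$ constraints when $r$ is polylogarithmic. The error in Lemma 1 is instead $\exp(-c\,\varepsilon r^{1/3}/\kappa^2)$.

### 3.2. Transport of feasible points

We first deduce Theorem 1 from Lemma 1. We may assume that $\Lambda=1$ and $\phi(0)=0$. Write the epigraph of $\phi$ as $\pi(\mathcal L\cap(\mathbb S_+^d)^M)$, and set

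$$\delta=\frac1{10M},\qquad A=\frac{4M}\delta,\qquad\eta=\frac\delta A,\qquad\gamma=\frac{\eta}{5dM}.$$

*Discretization.* For a unit vector $v$, we have $\mathbb E\langle v,Z\rangle^4\le3+(4\kappa)^4/r\le4$ when $C_0$ is large. Thus $\mathbb E\|\xi\|^4\le4M^2$. Let $\tilde\xi=0$ if $\|\xi\|>A$. Otherwise let $\tilde\xi$ be a nearest point to $\xi$ in a finite $(\delta/2)$-net of the ball of radius $A$. Then $\|\tilde\xi-\xi\|_{L^2}\le\delta$.

For each of the finitely many values $x$ of $\tilde\xi$, choose a feasible point that $\pi$ maps to $(x,\phi(x))$. This defines a random feasible point $y=(y_1,\dots,y_M)$. Let $\mathcal Y$ be the convex hull of its values.

*A reference point.* Let $E_l\subseteq\mathbb R^d$ be the sum of the ranges of the $l$th blocks of the points of $\mathcal Y$. Choose $y^{[l]}\in\mathcal Y$ to maximize the determinant of the $l$th block restricted to $E_l$; the choice is arbitrary if $E_l=\{0\}$. The maximum is positive. The first-order condition gives $\operatorname{tr}[(y_l^{[l]})^{-1}y_l]\le d$, and hence $y_l\preceq d\,y^{[l]}_l$.

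With $\bar y=M^{-1}\sum_ly^{[l]}\in\mathcal Y$, the random matrices

$$g_l=(dM)^{-1}\,\bar y_l^{-1/2}\,y_l\,\bar y_l^{-1/2}$$

on $E_l$ therefore satisfy $0\preceq g_l\preceq I$.

*Feasibility after transport.* Take a $\gamma$-net of the unit sphere of $E_l$ with at most $(3/\gamma)^d$ points. Let $\mathcal E$ be the event that $-\gamma\le v^T(Tg_l)v\le1+\gamma$ for every $l$ and every net point $v$. Apply Lemma 1 and Markov's inequality to $v^Tg_lv$ and to $1-v^Tg_lv$. This gives

$$\mathbb P[\mathcal E^c]\le26M(3/\gamma)^d\gamma^{-1}e^{-k}\le\eta^2$$

for $k=\lceil Cd\log M\rceil$. This value of $k$ is permitted in Lemma 1 when $C_0$ is large.

On $\mathcal E$, the usual net estimate gives $\|Tg_l\|_{\rm op}\le(1+\gamma)/(1-2\gamma)\le2$, and then $Tg_l\succeq-5\gamma I$. Equivalently, $Ty_l+\eta\bar y_l\succeq0$. Since $T1=1$, we also have $Ty\in\mathcal L$ and $\pi(Ty)=(T\tilde\xi,\ T[\phi(\tilde\xi)])$ almost surely. So $(Ty+\eta\bar y)/(1+\eta)$ is feasible on $\mathcal E$.

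*Conclusion.* Write $\pi(\bar y)=(\bar x,\bar t)$, where $\|\bar x\|\le A$ and $|\bar t|\le A$. On $\mathcal E$, feasibility means that

$$(1+\eta)\,\phi\Big(\frac{T\tilde\xi+\eta\bar x}{1+\eta}\Big)\le T[\phi(\tilde\xi)]+\eta\bar t .$$

By the Lipschitz property, it follows that on $\mathcal E$,

$$\phi(T\tilde\xi)-T[\phi(\tilde\xi)]\le2\eta\big(\|T\tilde\xi\|+A\big).$$

Because $T$ is a contraction, $\|T\tilde\xi\|_{L^2}\le A$, and the left-hand side has $L^2$ norm at most $2A$. Taking expectations and using (8),

$$\mathbb E\phi(T\tilde\xi)\le\mathbb E\phi(\tilde\xi)+4\eta A+2A\,\mathbb P[\mathcal E^c]^{1/2}\le\mathbb E\phi(\tilde\xi)+6\delta .$$

Finally, $\|T\tilde\xi-\rho\xi'\|_{L^2}\le\delta$. Hence $\mathbb E\phi(\rho\xi')\le\mathbb E\phi(\xi)+8\delta$, which gives both inequalities in (4). ∎

### 3.3. Proof of Lemma 1

It suffices to treat $T_\rho$. Indeed, if $0\le f\le1$ and $g=\mathbf 1\{T_\rho^*f<0\}$, then

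$$\mathbb E(T_\rho^*f)_-=-\mathbb E[f\,T_\rho g]\le\mathbb E(T_\rho g)_- .$$

We use Lindeberg's replacement method. A single replacement preserves the positivity of a function if its gradient is small relative to its value. Maintaining that property requires control of the Hessian, and so on. We end this regress by tracking the whole Taylor expansion as one point in a Hilbert space.

Put $\rho_0=\sqrt{1-\varepsilon}$, $D=\lceil4k/\varepsilon\rceil$ and $L^2=16D$. Define

$$F(x)=\mathbb Eg(\rho_0x+\sqrt\varepsilon\,G).$$

Then $\hat F_j=\rho_0^j\hat g_j$, so $T_\rho g=T_{\rho_0}F$. Let $F_D$ be the Hermite expansion of $F$ truncated at degree $D$. We have

$$\|T_\rho g-T_{\rho_0}F_D\|_{L^2}\le\rho_0^D\le e^{-2k}.\tag{9}$$

Let $\mathcal H$ be the space of polynomials on $\mathbb R^N$ of degree at most $D$, with norm

$$\|f\|_{\mathcal H}^2=\sum_{j=0}^DL^{-2j}\|\nabla^jf(0)\|^2 .$$

Directly from the definition,

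$$|f(0)|\le\|f\|_{\mathcal H},\qquad\sum_{i=1}^N\|\partial_if\|_{\mathcal H}^2\le L^2\|f\|_{\mathcal H}^2 .\tag{10}$$

Let $\mathrm h(t)=-t\log t-(1-t)\log(1-t)$. Define the potential

$$\Psi(f):=\max_{0\le t\le1}\Big\{-tf(0)+\frac{\mathrm h(t)}{2k}\|f\|_{\mathcal H}\Big\}=\frac{\|f\|_{\mathcal H}}{2k}\log\Big(1+e^{-2kf(0)/\|f\|_{\mathcal H}}\Big).$$

It is convex, positively homogeneous, $2$-Lipschitz, and smooth away from zero. Moreover,

$$\Psi(f)\ge f(0)_-,\qquad\text{and}\qquad\Psi(f)\le e^{-k}\|f\|_{\mathcal H}\ \text{ whenever }\|f\|_{\mathcal H}\le2f(0).\tag{11}$$

The next lemma says that the second-order expansion of $\Psi$ has small *relative* error.

**Lemma 2.** *Let $\|f\|_{\mathcal H}=1$, and let $Q$ be the Hessian quadratic form of $\Psi$ at $f$. Put $\mathcal B(h)=\Psi(f+h)-\Psi(f)-\langle\nabla\Psi(f),h\rangle$ and $R(h)=32k\|h\|_{\mathcal H}$. Then for all $h\in\mathcal H$,*

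$$\frac{Q(h)}{2(1+R(h))}\le\mathcal B(h)\le\frac12Q(h)\,e^{R(h)}+4\|h\|_{\mathcal H}\mathbf 1\{\|h\|_{\mathcal H}>1/2\}.$$

The potential is initially small.

**Lemma 3.** *The random polynomial $F^{(0)}=F_D(G+\cdot\,)$ satisfies $\mathbb E\|F^{(0)}\|_{\mathcal H}^2\le2$ and $\mathbb E\Psi(F^{(0)})\le10e^{-k}$.*

See Appendices C and D for the proofs of these two lemmas. We now analyze a single replacement.

**Lemma 4.** *Fix $f\in\mathcal H$, and let $z$ satisfy (A1)–(A2). Define*

$$f_G=f(\,\cdot+G/\sqrt r),\qquad\bar f=\mathbb Ef_G,\qquad f_z=\bar f+\rho_0r^{-1/2}\partial_z\bar f,$$

*where $\partial_z$ is the directional derivative. If $C_1$ is large enough, then*

$$\mathbb E\|f_z\|_{\mathcal H}^2\le\mathbb E\|f_G\|_{\mathcal H}^2,\qquad\mathbb E\Psi(f_z)\le\mathbb E\Psi(f_G)+\frac{e^{-k}}r\|\bar f\|_{\mathcal H}.$$

*Proof.* The case $\bar f=0$ is trivial, so by homogeneity let $\|\bar f\|_{\mathcal H}=1$. Put $\theta=L/\sqrt r$. Since $L^2\le80k/\varepsilon$, the hypothesis of Lemma 1 gives

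$$\kappa^3k\theta\le c_1\varepsilon,\tag{12}$$

where $c_1=\sqrt{80/C_1}$ can be made as small as we wish.

Define $J:\mathbb R^N\to\mathcal H$ by $Jv=r^{-1/2}\partial_v\bar f$. By (10), its Hilbert–Schmidt norm is at most $\theta$. The $j$th Hermite coefficient of the $\mathcal H$-valued polynomial $G\mapsto f_G$ is the array $r^{-j/2}\nabla^j\bar f$. By (10) again, its squared norm is at most $\theta^{2j}$. Thus $h=f_G-\bar f$ has first-degree part $JG$, and

$$\mathbb E\|JG\|_{\mathcal H}^2\le\mathbb E\|h\|_{\mathcal H}^2\le e^{\theta^2}-1\le2\theta^2.$$

The other increment is $h'=f_z-\bar f=\rho_0Jz$. Both increments have mean zero, and the first claim follows.

Any positive semidefinite form $\mathcal Q$ on $\mathbb R^N$ is a sum of squares of linear forms. Minkowski's inequality and (A2) therefore give

$$\|\mathcal Q(z)^{1/2}\|_{L^q}\le\kappa q\,(\mathbb E\mathcal Q(z))^{1/2},\qquad q\ge2.\tag{13}$$

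The same bound holds for $G$, with $\kappa=1$. Apply Lemma 2 at $\bar f$, and put $\mathsf v=\mathbb EQ(JG)=\mathbb EQ(Jz)$. Since the increments are centered, it remains to compare $\mathbb E\mathcal B(h')$ with $\mathbb E\mathcal B(h)$.

*The Gaussian step.* Write $Q(\cdot,\cdot)$ for the associated bilinear form. Because $Q$ is positive semidefinite,

$$\frac{Q(h)}{1+R(h)}\ge2Q(h,JG)-(1+R(h))\,Q(JG).$$

By orthogonality of Hermite polynomials, $\mathbb EQ(h,JG)=\mathsf v$. Using (13),

$$2\,\mathbb E\mathcal B(h)\ge\mathsf v-\|R(h)\|_{L^2}\|Q(JG)\|_{L^2}\ge\mathsf v\,(1-Ck\theta).\tag{14}$$

*The non-Gaussian step.* By (13), we have $\|Q(h')\|_{L^2}\le16\kappa^2\mathsf v$ and $\|R(h')\|_{L^q}\le32\kappa k\theta q$. Expanding the exponential,

$$\|e^{R(h')}-1\|_{L^2}\le\sum_{j\ge1}\frac{(64\kappa k\theta j)^j}{j!}\le C\kappa k\theta .$$

Since $\mathbb EQ(h')=(1-\varepsilon)\mathsf v$, we obtain

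$$\mathbb E\big[Q(h')e^{R(h')}\big]\le\mathsf v\,(1-\varepsilon+C\kappa^3k\theta).$$

By (12), this is at most the right-hand side of (14) when $c_1$ is small.

*Large increments.* Use (13) with $q=k+3\le4k$, together with $r\theta^2=L^2$ and (12). This gives

$$\begin{aligned}r\,\mathbb E\big[4\|h'\|_{\mathcal H}\mathbf 1\{\|h'\|_{\mathcal H}>1/2\}\big]&\le2r(8\kappa k\theta)^{k+3}\\&\le128\kappa^2k^2L^2\,(8c_1\varepsilon/\kappa^2)^{k+1}\\&\le Ck^3(8c_1)^{k+1}\le e^{-k}\end{aligned}$$

for small $c_1$. Hence $\mathbb E\mathcal B(h')\le\mathbb E\mathcal B(h)+e^{-k}/r$. ∎

We can now finish the proof of Lemma 1. Write $G=r^{-1/2}\sum_aG_a$, with independent standard Gaussian vectors $G_a$. Define operators on $\mathcal H$ by

$$\mathsf G_af=f(\,\cdot+G_a/\sqrt r),\qquad\mathsf Z_af=(1+\rho_0r^{-1/2}\partial_{z_a})\bar f,$$

where $f\mapsto\bar f$ is the averaging map of Lemma 4. On polynomials these are differential operators with constant coefficients, so they commute. Let

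$$F^{(a)}=\mathsf Z_1\cdots\mathsf Z_a\,\mathsf G_{a+1}\cdots\mathsf G_r\,F_D,\qquad 0\le a\le r .$$

To compare $F^{(a)}$ with $F^{(a-1)}$, condition on all variables other than $z_a$ and $G_a$. Apply Lemma 4 to the polynomial $f$ obtained by omitting the $a$th factor.

The first claim of Lemma 4, together with Lemma 3, shows that $\mathbb E\|F^{(a)}\|_{\mathcal H}^2\le2$ for all $a$. By Jensen's inequality, $\mathbb E\|\bar f\|_{\mathcal H}\le\sqrt2$ at every step. Summing the second claim over $a$ gives

$$\mathbb E\Psi(F^{(r)})\le(10+\sqrt2)\,e^{-k}.$$

Applying the averaging map $r$ times to $F_D$ gives $\mathbb EF_D(G+\cdot\,)$. The derivatives of this polynomial at zero are the Hermite coefficients of $F_D$. Expanding the product of the $\mathsf Z_a$, we find that $F^{(r)}(0)=T_{\rho_0}F_D$. Lemma 1 now follows from (11) and (9). ∎

## 4. Proof of Theorem 2

The optimal value of (2) is a representable convex function of $Y$, and its gradient is the residual. By Theorem 1, this function cannot detect an exchange of signal variance for noise variance. We show that this forces the residual to be nearly uncorrelated with the error of ridge regression.

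Put $M'=\lceil CM^{13}\rceil$, $\varepsilon=C_0d\log(M')/r^{1/3}$ and $\rho=1-\varepsilon$. Since $r\le M$, we have $1/M\le\varepsilon\le C\varepsilon_0$. Let $\widehat\Gamma=X(\widehat B-B^*)$. We may assume that $\chi\varepsilon\le1/100$ and that $\mathbb E\|\widehat\Gamma\|^2\le\mathcal R_0$, since otherwise there is nothing to prove.

Rotate the observation space, and use the rotation invariance of $U$. We may then suppose that the $j$th row of $\mu^*=XB^*$ is $\tau_jZ_j$ for $j\le s$ and is zero for $j>s$. Here $Z_j$ is the $j$th row of $Z=UV^T/\sqrt r$.

*A perturbation of the data.* Let $\alpha_j=\sigma^2/(\sigma^2+\tau_j^2)$. Then $\alpha_1\le\dots\le\alpha_s\le\chi\alpha_1$, and $\alpha_j\tau_j^2=(1-\alpha_j)\sigma^2$. The ridge error $\Gamma$ has rows

$$\Gamma_j=-\alpha_j\tau_jZ_j+(1-\alpha_j)W_j\quad(j\le s),\qquad\Gamma_j=0\quad(j>s).$$

It satisfies $\mathbb E\|\Gamma\|^2=\mathbb E\langle W,\Gamma\rangle=K\sum_j\alpha_j\tau_j^2=\mathcal R_0$. Set

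$$t=\sqrt{\varepsilon/\alpha_s},\qquad\Delta=t\Gamma-4\varepsilon\mu^* .$$

We have $\tau_1\le\|\mu^*\|_{L^2}\le\sqrt{\mathcal R_0/\alpha_1}\le t\sqrt{\chi\mathcal R_0/\varepsilon}$. Consequently,

$$\mathbb E\langle W,\Delta\rangle=t\mathcal R_0,\qquad\|\Delta\|_{L^2}\le t\sqrt{\mathcal R_0}\,(1+4\sqrt{\chi\varepsilon}),\qquad\tau_1\le Mt\sqrt{\mathcal R_0}.\tag{15}$$

For $j\le s$, the $j$th row of $Y+\Delta$ is $\tau_j'Z_j+(\sigma_j'/\sigma)W_j$, where

$$\tau_j'=(1-4\varepsilon-t\alpha_j)\tau_j,\qquad\sigma_j'=\big(1+t(1-\alpha_j)\big)\sigma .$$

We claim that

$$(\tau_j'/\rho)^2+\sigma_j'^2\le(\rho\tau_j)^2+\sigma^2 .\tag{16}$$

To see this, put $u=t\alpha_j$, so that $u\le\sqrt\varepsilon\le1/10$. Since $t^2\alpha_j\le\varepsilon$, we have $\sigma_j'^2-\sigma^2\le(2u+\varepsilon)\tau_j^2$. Also $0\le1-4\varepsilon-u\le\rho^4(1-u)$, and

$$\rho^6(1-u)^2\le(1-5\varepsilon)(1-u)^2\le1-2u-3\varepsilon .$$

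The left-hand side of (16) is thus at most $(1-2\varepsilon)\tau_j^2+\sigma^2$, which proves the claim.

*The value function.* Let $\Phi(Y)$ be the optimal value in (2). It is convex, and the residual $\widehat W=Y-X\widehat B=W-\widehat\Gamma$ is a subgradient at $Y$. The conditions on $M$ give $\sigma^2/(2M^2)\le\mathcal R_0\le\sigma^2M$. Hence

$$\|\widehat W\|_{L^2}\le2\sigma\sqrt M\le M^3\sqrt{\mathcal R_0}.$$

Put $\Lambda=M^{11}\sqrt{\mathcal R_0}$, and define

$$\Phi_\Lambda(Y)=\min_{Y'}\{\Phi(Y')+\Lambda\|Y-Y'\|\}.$$

The minimum is attained, because $\Phi$ has a subgradient of norm less than $\Lambda$ at some point. So $\Phi_\Lambda$ is $\Lambda$-Lipschitz and $(CM,d)$-representable. Whenever $\|\widehat W\|\le\Lambda$, the residual is also a subgradient of $\Phi_\Lambda$ at $Y$.

We apply Theorem 1 twice, conditionally on $W$, with the representation padded to size $M'$. Displaying only the first $s$ rows of each argument,

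$$\begin{aligned}\mathbb E\Phi_\Lambda(Y+\Delta)&\le\mathbb E\Phi_\Lambda\big([\rho^{-1}\tau_j'G_j+(\sigma_j'/\sigma)W_j]_j\big)+\Lambda\tau_1/M'\\&\le\mathbb E\Phi_\Lambda\big([\rho\tau_jG_j+W_j]_j\big)+\Lambda\tau_1/M'\\&\le\mathbb E\Phi_\Lambda(Y)+2\Lambda\tau_1/M'.\end{aligned}\tag{17}$$

The middle step is Jensen's inequality for two Gaussian matrices whose covariances are ordered by (16). By (15), the last term is at most $Ct\mathcal R_0/M$.

*Conclusion.* The subgradient and Lipschitz properties give

$$\Phi_\Lambda(Y+\Delta)-\Phi_\Lambda(Y)\ge\langle\widehat W,\Delta\rangle-2\|\widehat W\|\,\|\Delta\|\,\mathbf 1\{\|\widehat W\|>\Lambda\}.$$

Here $\mathbb P[\|\widehat W\|>\Lambda]\le M^{-16}$. Moreover $\|\Delta\|_{L^4}\le C\|\Delta\|_{L^2}$, since $\Delta$ is a Gaussian polynomial of degree two. By Hölder's inequality, the subtracted term has expectation at most $Ct\mathcal R_0/M$. With (17), we conclude that $\mathbb E\langle\widehat W,\Delta\rangle\le Ct\mathcal R_0/M$. Therefore

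$$\|\widehat\Gamma\|_{L^2}\|\Delta\|_{L^2}\ge\mathbb E\langle W-\widehat W,\Delta\rangle\ge t\mathcal R_0(1-C/M).$$

By (15), $\|\widehat\Gamma\|_{L^2}\ge\sqrt{\mathcal R_0}\,(1-C/M)/(1+4\sqrt{\chi\varepsilon})$. Since $1/M\le\sqrt{\chi\varepsilon}$, the bound (6) follows. ∎

## 5. Discussion

We have shown that Gaussian approximation with polylogarithmically many summands survives the introduction of auxiliary variables, provided that a small dilation is allowed. In multivariate regression, this yields a statistical distinction between classes of convex programs. Quadratic programs can imitate the group Lasso. However, no SOCP of polynomial size, and no SDP of polynomial size with blocks of bounded order, obtains any first-order gain from a random coefficient matrix of rank $r\gg\log^3p$.

Several questions remain. Examples 1 and 2 show that $r$ must be at least of order $d+\log M$, while Theorem 1 asks for $(d\log M)^3$. We do not know the optimal exponent. Our lower bounds concern the solution of a single program whose penalty does not depend on $Y$, so they do not restrict iteratively reweighted methods. Finally, Corollary 2 uses the accuracy criterion (7). We have not proved a lower bound for the zero pattern of an estimator whose coefficients are allowed to be inaccurate.

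## Appendix A: Proof of Corollary 2

We first record a variance bound. If $f$ is $1$-Lipschitz on $\mathbb R^{s\times K}$ and $r\le\min(s,K)$, the Gaussian Poincaré inequality gives

$$\operatorname{Var}f(UV^T/\sqrt r)\le\frac{\mathbb E\|U\|_{\rm op}^2+\mathbb E\|V\|_{\rm op}^2}{r}\le\frac{C(s+K)}r\le\frac{CsK}{r^2}.\tag{18}$$

Since $n\ge2p$, we have $cnI\preceq X^TX\preceq CnI$ with probability tending to one.

(a) Fix such a design. Then $\chi=O(1)$ and $\tau_j^2\asymp\sigma^2\nu/K$. After padding $M$ to a larger polynomial, Theorem 2 applies with $\varepsilon_0\to0$. If $\nu=O(K)$, then

$$\mathcal R_0\asymp sK\tau_1^2\asymp\sigma^2s\nu=ns\beta^2 .$$

The residual in (2) is a $1$-Lipschitz function of $Y$, by monotonicity of the subdifferential of $\Omega$. So $\|\widehat\Gamma\|$ is $1$-Lipschitz in $XB^*$ and $2$-Lipschitz in $W$. As in (18),

$$\operatorname{Var}\|\widehat\Gamma\|\le4\sigma^2+C\tau_1^2sK/r^2=o(\mathcal R_0).$$

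Theorem 2 and Chebyshev's inequality now give $\|\widehat\Gamma\|^2\ge cns\beta^2$ with probability tending to one. On the other hand, $\|\widehat\Gamma\|^2\le Cnp\,\|\widehat B-B^*\|^2_{\ell_\infty/\ell_2}$. This proves the lower bound.

For least squares, each row of the error is a centered Gaussian vector with covariance at most $(C\sigma^2/n)I_K$. Since $K\gg\log p$, the largest squared row norm is $O_P(\sigma^2K/n)=O_P(\beta^2K/\nu)$.

(b) Let $\lambda=C\sigma\sqrt{n(p+K)}$ be the weight of the nuclear norm, and let $E=\widehat B-B^*$. With probability tending to one, $\|X^TW\|_{\rm op}\le\lambda/2$. The optimality condition $\|X^T(Y-X\widehat B)\|_{\rm op}\le\lambda$ then gives $\|E\|_{\rm op}\le C\lambda/n$. The standard decomposability argument [Negahban and Wainwright (2011)] gives $\frac12\|XE\|^2\le\frac32\lambda\sqrt{2r}\,\|E\|$, so that $\|E\|\le C\sqrt r\,\lambda/n$.

Let $\Pi$ be the projection onto the column space of $B^*$. Since $\log p\ll r\le s/2$, with probability tending to one all rows of $U$ have squared norm at most $2r$, and $U^TU\succeq csI$. Hence $\max_i\|\Pi e_i\|^2\le Cr/s$, and every row of $\Pi E$ has norm at most $C\sqrt{r/p}\,\lambda/n$.

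Let $O$ be an orthogonal matrix that fixes the column space of $B^*$ pointwise. Replacing $X$ by $XO^T$ changes neither $Y$ nor the law of $X$, and it replaces $E$ by $OE$. Thus, given $B^*$, the matrix $(I-\Pi)E$ has the same law as $O(I-\Pi)E$, where $O$ is independent and Haar distributed on this group.

We now use concentration on the sphere in $\mathbb R^{p-r}$ and a union bound over the rows. With probability tending to one, every row of $(I-\Pi)E$ has norm at most

$$C\,\frac{\sqrt r+\sqrt{\log p}}{\sqrt p}\cdot\frac\lambda n .$$

Altogether, $\|E\|^2_{\ell_\infty/\ell_2}=O_P\big(\beta^2r(1+K/p)/\nu\big)$. ∎

## Appendix B: Proof of Corollary 3

Let $N=pK$, $\varepsilon=C\varepsilon_0$ and $\rho=1-\varepsilon$. We may assume that $\varepsilon\le1/10$. Note that $\varepsilon\ge r^{-1/2}\ge1/M$.

Let $t=\inf\{u:\mathbb P[\Omega(Z)\le u]\ge1/r\}$. If $t=\infty$, then $\Omega(Z)$ is finite with probability at most $1/r$, and we are done. Otherwise,

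$$\mathbb P[\Omega(Z)<t]\le1/r\le\mathbb P[\Omega(Z)\le t].$$

Let $\phi$ be the distance to the closed convex set $\{\Omega\le t\}$. It is $1$-Lipschitz and $(CM,d)$-representable. It vanishes at $Z$ with probability at least $1/r$, so (18) gives $\mathbb E\phi(Z)\le C\sqrt{N/r}$.

Put $a=\rho\sqrt{\rho^2-\varepsilon}=1-O(\varepsilon)$, and let $G$ be independent of $Z$. Two applications of Theorem 1, the first conditional on $G$, give

$$\mathbb E\phi(aZ+\sqrt\varepsilon\,G)\le\mathbb E\phi(\rho G)+1/M\le\mathbb E\phi(Z)+2/M .$$

It follows that $\mathbb E\phi(Z+\sqrt\varepsilon\,G)\le C\varepsilon\sqrt N$. Apply (18) and Chebyshev's inequality to the conditional expectation given $Z$. With probability at least $1-2/r$, we then have both

$$\Omega(Z)\ge t\qquad\text{and}\qquad\mathbb E[\phi(Z+\sqrt\varepsilon\,G)\mid Z]\le C\varepsilon\sqrt N .$$

Fix such a $Z$ with $\Omega(Z)<\infty$. Let $\mathcal D$ be the descent cone, generated by $\{B-Z:\Omega(B)\le\Omega(Z)\}$. It contains $(\{\Omega\le t\}-Z)/\sqrt\varepsilon$, so $\mathbb E\operatorname{dist}(G,\mathcal D)\le C\sqrt{\varepsilon N}$. This distance has variance at most one. The statistical dimension of $\mathcal D$ therefore satisfies

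$$\delta(\mathcal D):=N-\mathbb E\operatorname{dist}^2(G,\mathcal D)\ge(1-C\varepsilon)N .$$

Theorem II of Amelunxen et al. (2014) states that, for a proper convex $\Omega$, recovery succeeds with probability at most $\eta$ whenever $m\le\delta(\mathcal D)-\sqrt{8N\log(4/\eta)}$. Take $\eta=1/r$. Since $N\ge r^2$, the square root is at most $C\varepsilon N$, and the corollary follows. ∎

## Appendix C: Proof of Lemma 2

Put $q=2k$ and $\psi(u)=\Psi(f+uh)$. Wherever $f+uh\ne0$, define

$$a(u)=\|f+uh\|_{\mathcal H},\qquad x(u)=\frac{q\,(f+uh)(0)}{a(u)},\qquad\ell(u)=\frac{\|h\|_{\mathcal H}}{a(u)} .$$

Then $|x|\le q$, $|a'|\le\ell a$ and $|x'|\le2q\ell$. Since $a^2$ is quadratic in $u$, we have $a'''=-3a'a''/a$, and $a''\ge0$ by convexity. Since $ax$ is affine in $u$, we have $ax''=-2a'x'-a''x$.

Let $\omega(x)=\log(1+e^{-x})$ and $\zeta(x)=\omega(x)-x\omega'(x)$. Then $|\omega'''|\le\omega''$ and $\zeta'=-x\omega''$, so $\zeta$ is even. For $x\ge0$ we have $\zeta(x)\ge x/(1+e^x)\ge x\omega''(x)$. Hence $|x|\omega''\le\zeta$ everywhere.

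Differentiating $q\psi=a\,\omega(x)$ twice gives

$$q\psi''=A_1+A_2,\qquad A_1=a''\zeta(x)\ge0,\qquad A_2=a\,\omega''(x)\,x'^2\ge0 .$$

Differentiating once more,

$$|A_1'|=|a'''\zeta-a''x\omega''x'|\le(3+2q)\ell A_1,$$

$$|A_2'|=|-3a'\omega''x'^2+a\omega'''x'^3-2a''x\omega''x'|\le(3+2q)\ell A_2+4q\ell A_1 .$$

Thus $|\psi'''|\le8q\ell\,\psi''$. On the interval where $0\le u\|h\|_{\mathcal H}\le1/2$, we have $8q\ell\le R:=R(h)$. By Gronwall's inequality, on this interval

$$Q(h)e^{-Ru}\le\psi''(u)\le Q(h)e^{Ru}.$$

If $\|h\|_{\mathcal H}\le1/2$, the upper bound of the lemma follows from $\mathcal B(h)=\int_0^1(1-u)\psi''(u)\,du$. Otherwise it follows from the Lipschitz property of $\Psi$.

For the lower bound, the point $u_0=1/(1+R)$ lies in the interval above. By convexity, $\psi(1)\ge\psi(u_0)+(1-u_0)\psi'(u_0)$. Therefore

$$\mathcal B(h)\ge\int_0^{u_0}(1-u)\psi''(u)\,du\ge Q(h)\int_0^{u_0}\big(1-(1+R)u\big)\,du=\frac{Q(h)}{2(1+R)} .\qquad∎$$

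## Appendix D: Proof of Lemma 3

If the Hermite components of a function $f$ have squared norms $w_m$, then $\mathbb E\|\nabla^jf(G)\|^2\le\sum_mm^jw_m$. For $F$, we have $\sum_me^{\varepsilon m}w_m\le1$. Consequently,

$$L^{-2j}\,\mathbb E\|\nabla^jF_D(G)\|^2\le16^{-j}.$$

This proves the first claim. It also shows that the orders $j>k$ contribute at most $e^{-2k}$ to $\mathbb E\|F^{(0)}\|^2_{\mathcal H}$.

For the orders $j\le k$, use $\sum_{j\le k}y^j\le e^{ky}$ for $y\ge0$, together with $k/L^2\le\varepsilon/64$. This gives

$$\sum_{j\le k}L^{-2j}\,\mathbb E\|\nabla^j(F-F_D)(G)\|^2\le\sup_{m>D}e^{km/L^2-\varepsilon m}\le e^{-\varepsilon D/2}\le e^{-2k}.$$

Let $P_x\in\mathcal H$ be the Taylor polynomial of degree $k$ of $F(x+\cdot\,)$, plus the constant $e^{-k}$. The preceding bounds show that

$$\mathbb E\|F^{(0)}-P_G\|_{\mathcal H}\le3e^{-k}.\tag{19}$$

Fix $x$, and put $\mu=P_x(0)=F(x)+e^{-k}\in[e^{-k},2]$. The function $g_x(y)=g(\rho_0x+\sqrt\varepsilon\,y)$ takes values in $[0,1]$ and has Gaussian mean $F(x)$. Gaussian integration by parts gives

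$$\nabla^jF(x)=(\rho_0/\sqrt\varepsilon)^j\,\widehat{(g_x)}_j .$$

We bound these coefficients by the usual level-$j$ argument [O'Donnell (2014), Chapter 9]. For $1<q\le2$, Gaussian hypercontractivity states that $\sum_j(q-1)^j\|\hat f_j\|^2/j!\le\|f\|_{L^q}^2$. For $1\le j\le k$, take $q=1+j/k$. Then

$$\|g_x\|_{L^q}^2\le\mu^{2/q}=\mu^2\mu^{-2j/(k+j)}\le e^{2j}\mu^2,$$

and hence $\|\widehat{(g_x)}_j\|^2\le j!\,(k/j)^je^{2j}\mu^2\le(e^2k)^j\mu^2$. It follows that

$$L^{-2j}\|\nabla^jF(x)\|^2\le(e^2/64)^j\mu^2\le2^{-j}\mu^2 .$$

Thus $\|P_x\|_{\mathcal H}\le2P_x(0)\le4$, and (11) gives $\Psi(P_x)\le4e^{-k}$. Since $\Psi$ is $2$-Lipschitz, (19) yields $\mathbb E\Psi(F^{(0)})\le10e^{-k}$. ∎
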